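\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The Price of Arbitrary Correlations in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $n$ independent observations one can efficiently answer about $n^2$ adaptive statistical queries. When the observations are arbitrarily correlated, and each query is only promised to be concentrated, the known efficient mechanisms answer about $n$. A recent lower bound suggests that this gap is inherent.

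We show that the gap is governed by the length of a single record. On $d$-bit records, under any joint distribution, adding Gaussian noise answers $\tilde\Omega(n+n^2/d)$ exponentially concentrated queries to constant accuracy. If one-way functions exist, no efficient mechanism does substantially better. More generally, $d$ can be replaced by the total correlation per record. In terms of that quantity we determine the optimal number of queries up to logarithmic factors, unconditionally and for all mechanisms, including its dependence on accuracy and concentration.

The same proofs settle adaptive data analysis with no assumption on the data or the queries. For an arbitrary stochastic process, estimating the average conditional means of $k$ adaptive queries to accuracy $\alpha$ takes about $\min\{k/\alpha^2,\sqrt{kd}/\alpha^3\}$ observations in polynomial time, and about $\min\{k/\alpha^2,d/\alpha^4\}$ in unlimited time.
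\end{abstract}

\section{Introduction}

A dataset is rarely analyzed only once, and later analyses are usually chosen in light of earlier results. Classical confidence statements do not survive such reuse. The theory of adaptive data analysis \citep{DFH15a,HU14} asks how much reuse can be supported if the answers are released with care. Most of this theory assumes independent observations, which excludes time series, networks, and data collected by a system that reacts to what it has seen.

We work with the following game between a mechanism and an adversarial analyst.
\begin{enumerate}
\item The analyst fixes a probability measure $\mu$ on $\X^n$.
\item The mechanism, which does not know $\mu$, receives $S=(x_1,\dots,x_n)\sim\mu$.
\item In rounds $t=1,\dots,k$, the analyst picks a query $q_t:\X\to[0,1]$ based on the earlier answers, and the mechanism returns an answer $a_t$.
\end{enumerate}
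Write $q(S)=\frac1n\sum_i q(x_i)$ and $q(\mu)=\E_{S\sim\mu}q(S)$. The mechanism wants $|a_t-q_t(\mu)|\le\alpha$ for all $t$. For general $\mu$ this is impossible even when $k=1$, so \citet{BF16} restricted the analyst to queries that would be easy without adaptivity. Call $q$ \emph{$(\eps,L)$-concentrated} if
\[
\Pr_{S\sim\mu}\big[|q(S)-q(\mu)|>\eps\big]\le e^{-L}.
\]
On independent data every query has this property with $L=2\eps^2n-\ln2$.

Suppose that $\alpha$ and $\eps$ are constants and $L=\Theta(n)$. Under independence, noise addition answers $\tilde\Omega(n^2)$ queries \citep{DFH15a,BNS16}. Under concentration alone, the efficient mechanisms of \citet{BF16} and of \citet*{KSS22} answer $\tilde O(n)$. Kontorovich et al.\ name this gap as a main motivation. They recover the quadratic bound for measures whose \emph{Gibbs dependence} $\psi$ is small, at the cost of an additional error $2\psi$. In the other direction, \citet*{RCS25} exhibit a measure on which every noise-addition mechanism fails after $O(n)$ concentrated queries. The linear bound has since been regarded as the price of arbitrary correlations (see, e.g., \citealp[Section~1.5]{CKM26}).

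In the example of Rapoport et al., each record is $\Omega(n)$ bits long and determines the entire sample. We show that records this long are necessary for a linear barrier, and we determine what happens when they are shorter.

\subsection{Our Contributions}

Throughout, $C$ is a sufficiently large absolute constant, $n\ge2$, and
\begin{equation}\label{eq:range}
0<\eps\le\frac{\alpha}{2},\qquad \alpha\le\frac1C,\qquad C\ln n\le L\le \frac{\eps^2n}{C\alpha^2}.
\end{equation}
This range includes the Hoeffding value of $L$ whenever that value is at least $C\ln n$. All our bounds are expressed through the function
\[
K(\tau)=\frac{\alpha^2L}{\eps^2}+\frac{\alpha^2L^2}{\tau}.
\]
The \emph{Gaussian mechanism} answers $q$ with $q(S)+\mathcal N(0,\sigma^2)$. Unless stated otherwise, $\sigma=\alpha/(8\sqrt{\ln n})$.

\subsubsection{Dependence Rate}

\begin{definition}
A measure $\mu$ on $\X^n$ has \emph{dependence rate $\tau$} if $\mu\le e^{\tau n}\pi$ for some product probability measure $\pi=\pi_1\otimes\dots\otimes\pi_n$.
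\end{definition}

\begin{example}[Short records]\label{ex:short}
If each coordinate takes at most $2^d$ values under $\mu$, let $\pi_i$ be uniform on those values. Then $\mu\le2^{dn}\pi$. In particular, \emph{every} measure on $(\{0,1\}^d)^n$ has dependence rate $d$.
\end{example}

\begin{example}[Markov random fields]
If $d\mu/d\pi$ is proportional to $e^{H}$ and $\sup H-\inf H\le\tau n$, then $\mu$ has dependence rate $\tau$. Thus a field with $O(n)$ bounded interaction terms has rate $O(1)$, on any state space and at any fixed temperature.
\end{example}

So a bounded dependence rate allows very strong correlations. Our main result determines the number of queries that can be answered at a given rate.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range} and let $\tau\ge1$. Consider $(\eps,L)$-concentrated queries and the class of all measures with dependence rate $\tau$.
\begin{enumerate}
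\item[(a)] On every domain, the Gaussian mechanism is $\alpha$-accurate for $\Omega(K(\tau)/\log^2n)$ adaptive queries. Its failure probability is $O(1/n)$.
\item[(b)] On a large enough finite domain, there is $k=O(K(\tau)\log^3n)$ such that no mechanism, efficient or not, is $\alpha$-accurate for $k$ adaptive queries.
\end{enumerate}
\end{theorem}

The mechanism does not need to know $\tau$, $\eps$ or $L$, and dependence adds nothing to its error. At constant confidence, the theorem also holds when $\tau$ denotes the total correlation per record (Remark~\ref{rem:kl}).

\subsubsection{Arbitrary Correlations}

Next we drop every restriction on the measure.

\begin{theorem}\label{thm:bits}
Assume \eqref{eq:range}. Consider $(\eps,L)$-concentrated queries and the class of all measures on $(\{0,1\}^d)^n$.
\begin{enumerate}
\item[(a)] The Gaussian mechanism is $\alpha$-accurate for $\Omega(K(d)/\log^2n)$ adaptive queries.
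\item[(b)] Suppose that one-way functions exist, fix $\kappa>0$, and let $n^\kappa\le d\le\mathrm{poly}(n)$. For all large $n$, any given efficient mechanism fails to be $\alpha$-accurate for $n^\kappa K(d)$ adaptive queries.
\item[(c)] Let $\eps=\alpha/2$ and allow unlimited computation. If $d\ge C(1+\alpha^2L)\ln^4n$, then only $O(L\log^3n)$ queries can be answered. For every $d$, one can answer $\lfloor \frac13e^{\Omega(\alpha^2L/d)}\rfloor$ queries.
\end{enumerate}
\end{theorem}

For constant $\alpha,\eps$ and $L=\Theta(n)$ we have $K(d)=\Theta(n+n^2/d)$. In particular, \emph{on records of polylogarithmic length, $\tilde\Omega(n^2)$ concentrated queries can be answered efficiently, whatever the correlations.} The positive half of (c) is a known compression argument \citep{HR10,DFH15b,KSS22}. We include it because the negative half shows that its threshold $d\approx\alpha^2L$ is the right one.

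\subsubsection{Arbitrary Processes}

The concentration promise can be removed as well, by using the standard target of sequential statistics. Define the \emph{average conditional mean}
\[
\bar q_\mu(S)=\frac1n\sum_{i=1}^n\E_\mu\big[q(x_i)\mid x_1,\dots,x_{i-1}\big].
\]
It equals $q(\mu)$ on independent data. For every process and every fixed query, Azuma's inequality says that $q(S)$ estimates it at the Hoeffding rate. In the \emph{process model}, the analyst may ask any queries, and the mechanism must achieve $|a_t-(\bar q_t)_\mu(S)|\le\alpha$.

\begin{theorem}\label{thm:process}
Let $\alpha\le1/C$ and $\alpha^2n\ge C\ln n$. All parts of Theorems~\ref{thm:main} and~\ref{thm:bits} hold in the process model, with $\eps=\alpha/2$ and $L=\alpha^2n$.
\end{theorem}

Solving for $n$ gives the following sample complexities, up to the polylogarithmic factors (and, in the second row, the factor $n^\kappa$) in those theorems.
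\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Processes & Mechanisms & Necessary and sufficient $n$\\
\hline
dependence rate $\tau\ge1$ & all & $\min\{k/\alpha^2,\ \sqrt{k\tau}/\alpha^3\}$\\
all, $d$-bit records & efficient (given one-way functions) & $\min\{k/\alpha^2,\ \sqrt{kd}/\alpha^3\}$\\
all, $d$-bit records & all & $\min\{k/\alpha^2,\ d/\alpha^4\}$\\
\hline
\end{tabular}
\end{center}
The lower bounds in the last two rows require $d\ge n^\kappa$ and $d\ge2C\ln^4n$, respectively.

\subsection{Comparison to \citet{KSS22} and \citet{RCS25}}

\begin{enumerate}
\item The quadratic bound of Kontorovich et al.\ requires each record to be nearly independent of the others, but it applies to every differentially private mechanism. Ours allows arbitrary dependence and is specific to the Gaussian mechanism. Their compression bound covers nonlinear queries, while we treat statistical queries only.
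\item The first term of $K$ is the linear regime studied by Bassily and Freund and by Rapoport et al. The second term is new, on both the positive and the negative side. The example of Rapoport et al.\ has $d\ge L$, where the second term is negligible.
\item Rapoport et al.\ prove their lower bound for mechanisms of a restricted form. Ours places no restriction on the form of the mechanism.
\end{enumerate}

\subsection{Other related works}

For i.i.d.\ data, \citet{GLL26} recently showed that $\tilde O(1/\alpha^2+\min\{\sqrt k/\alpha,\sqrt d/\alpha^2\})$ samples suffice. Lower bounds are due to \citet{HU14}, \citet{SU15} and \citet{LT25}. Comparison with the table shows that correlations change the exponents of both $d$ and $\alpha$.

Our positive result is a bound of max-information type \citep{DFH15b}; see \citet{RZ16} and \citet{FS18} for related uses of mutual information. \citet{RRST16} derive such bounds from approximate differential privacy for product measures, and show that this implication fails for general measures. We use online regression in place of privacy. The forecaster is the exponentiated gradient algorithm \citep{KW97}, whose relatives are familiar in query release \citep{HR10}. The link between regret and code length is classical \citep{CL06}. Here the forecaster appears only in the analysis, so its exponential running time is harmless.

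Our attack uses interactive fingerprinting with encrypted queries \citep{T03,HU14,SU15}, a score analysis in the style of \citet{DSS15}, and Hadamard reconstruction \citep{DN03,DY08}. Composing reconstruction with fingerprinting is an idea of \citet{BUV14}. Playing empirical accuracy against statistical accuracy follows \citet{NSS18}, and records that describe the rest of the sample appear in \citet{RRST16} and \citet{RCS25}. What we add is the use of fingerprinting as a channel that carries a long message at the optimal rate, through queries that all remain concentrated.

\section{Preliminaries}

All sets and maps are assumed measurable.

\begin{definition}
A mechanism is \emph{$\alpha$-accurate} for $k$ queries on a class of measures if, for every $\mu$ in the class and every analyst that asks only $(\eps,L)$-concentrated queries, with probability at least $2/3$ all answers satisfy $|a_t-q_t(\mu)|\le\alpha$. In the process model the queries are unrestricted and the target is $(\bar q_t)_\mu(S)$.
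\end{definition}

By fixing the analyst's coins, it suffices to prove positive results for deterministic analysts. In computational statements, queries are given as circuits and parameters are rationals of polynomial length. An \emph{efficient} mechanism runs in time polynomial in $n$, $d$ and the total size of the queries. One-way functions are taken to be secure against polynomial-size circuits.

Call an execution \emph{empirically accurate} if $|a_t-q_t(S)|\le\alpha$ for all $t$.

\begin{lemma}\label{lem:emp}
In each setting of Theorems~\ref{thm:main}--\ref{thm:process}, an $\alpha$-accurate mechanism is empirically accurate with probability at least $2/3$, for every fixed dataset and every analyst.
\end{lemma}
\begin{proof}
The point mass at $S$ is a product measure, so it belongs to the class. Under it every query is concentrated, and both targets equal $q(S)$.
\end{proof}

\begin{fact}[Hoeffding, Azuma]\label{fact:az}
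If $Y\in[0,1]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all $\lambda\in\R$. Suppose that, given the past, each of $D_1,\dots,D_T$ has mean at most $0$ and lies in an interval of length $h$. Then for $x>0$,
$\Pr[\max_{t\le T}(D_1+\dots+D_t)>x]\le e^{-2x^2/(Th^2)}$.
\end{fact}

\begin{fact}[\citealp{HILL99}]\label{fact:prg}
If one-way functions exist, then for every $\kappa>0$ there is a polynomial-time generator that stretches $\lceil n^{\kappa}\rceil$ random bits to any prescribed polynomial length, and whose output is indistinguishable from uniform by circuits of size $\mathrm{poly}(n)$.
\end{fact}

\section{Adaptive Generalization via Online Regression}\label{sec:upper}

An observer who can forecast the mechanism's answers without seeing the sample learns little from them. We construct such a forecaster, and show that the answers carry only about $\sqrt{k\tau}/\sigma$ nats of information beyond the bound for independent data.

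\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $\mu$ have dependence rate $\tau\ge0$. Run the Gaussian mechanism for $k$ rounds with any $\sigma>0$ such that $n\ge2/\sigma^2$ and $k\ge4\tau/\sigma^2$, and put
\[
J=\frac{4\sqrt{k\tau}}{\sigma}+\frac{2k}{n\sigma^2}.
\]
For each query $q$, let $E_q\subseteq\X^n$ satisfy $\mu(E_q)\le\delta$. Then for every analyst and every $\beta\in(0,1)$,
\[
\Pr\big[\exists t:\ S\in E_{q_t}\big]\le2\beta+k\delta e^{J}/\beta^4 .
\]
\end{theorem}

\begin{proof}
Fix a deterministic analyst, so that $q_t$ is a function of $a_1,\dots,a_{t-1}$. Let $\phi$ be the density of $\mathcal N(0,\sigma^2)$. Given $S$, the answer vector $a$ has density $P_S(a)=\prod_t\phi(a_t-q_t(S))$. Let $\mu\le e^{\tau n}\pi$ with $\pi$ a product measure, and set
\[
\bar\pi=\frac1n\sum_i\pi_i,\qquad
\eta=\max\Big\{\frac{2}{n\sigma^2},\ \frac2\sigma\sqrt{\frac\tau k}\Big\}\le1,\qquad \lambda=\ln\frac1\beta .
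\]

\emph{The forecaster.} For any $a\in\R^k$, define functions $F_0=0,F_1,\dots,F_k$ on $\X$ recursively. Let $m_t$ be the mean of $q_t$ under the probability measure proportional to $e^{F_{t-1}}\bar\pi$, and put
\[
g_t=a_t-m_t,\qquad F_t(x)=F_{t-1}(x)+\eta g_t\big(q_t(x)-m_t\big)-\frac{\eta^2g_t^2}{8}.
\]
Since $m_t$ depends only on $a_1,\dots,a_{t-1}$, the function $Q(a)=\prod_t\phi(a_t-m_t)$ is a probability density. It does not depend on $S$. Our goal is to bound $\ell=\ln\big(P_S(a)/Q(a)\big)$. We do so by estimating $\sum_iF_k(x_i)$ from both sides.

\emph{An upper bound.} Hoeffding's lemma gives $\int e^{F_t}d\bar\pi\le\int e^{F_{t-1}}d\bar\pi$, so $\int e^{F_k}d\bar\pi\le1$ for every $a$. By the inequality of arithmetic and geometric means,
\[
\int e^{\sum_iF_k(x_i)}\,d\mu\le e^{\tau n}\prod_i\int e^{F_k}d\pi_i\le e^{\tau n}\Big(\int e^{F_k}d\bar\pi\Big)^n\le e^{\tau n}.
\]
Since $P_S(a)e^{-\ell}=Q(a)$, in the real interaction we get
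\[
\E\, e^{\sum_iF_k(x_i)-\ell}=\int Q(a)\int e^{\sum_iF_k(x_i)}\,d\mu\,da\le e^{\tau n}.
\]
By Markov's inequality, with probability at least $1-\beta$,
\begin{equation}\label{eq:up}
\sum_iF_k(x_i)\le \ell+\tau n+\lambda .
\end{equation}

\emph{A lower bound.} Let $e_t=q_t(S)-m_t$. The noise in round $t$ is $g_t-e_t$, so $W=\sigma^{-2}\sum_t(g_t-e_t)^2$ has the $\chi^2_k$ distribution. We have
\[
2\sigma^2\ell=\sum_t\big(g_t^2-(g_t-e_t)^2\big)=\sum_t\big(2g_te_t-e_t^2\big).
\]
Hence $\sum_tg_te_t\ge\sigma^2\ell$ and $\sum_tg_t^2=\sigma^2(2\ell+W)$. Therefore
\begin{equation}\label{eq:low}
\sum_iF_k(x_i)=n\eta\sum_tg_te_t-\frac{n\eta^2}8\sum_tg_t^2\ \ge\ n\eta\sigma^2\Big(\big(1-\tfrac\eta4\big)\ell-\frac{\eta W}8\Big).
\end{equation}

\emph{Combining the bounds.} From \eqref{eq:up} and \eqref{eq:low},
\[
\Big(1-\frac\eta4-\frac1{n\eta\sigma^2}\Big)\ell\le\frac{\tau n+\lambda}{n\eta\sigma^2}+\frac{\eta W}8 .
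\]
The coefficient of $\ell$ is at least $1/4$. Since $\E e^{W/4}=2^{k/2}$, we have $W\le2k+4\lambda$ with probability at least $1-\beta$. So with probability at least $1-2\beta$,
\[
\ell\le\frac{4\tau}{\eta\sigma^2}+\frac{4\lambda}{n\eta\sigma^2}+\eta k+2\eta\lambda\le J+4\lambda .
\]
Finally, for each fixed $a$ the set $\bigcup_tE_{q_t}$ has $\mu$-measure at most $k\delta$. Thus
\[
\Pr\Big[S\in\bigcup_tE_{q_t}\text{ and }\ell\le J+4\lambda\Big]\le e^{J+4\lambda}\int Q(a)\,\mu\Big(\bigcup_tE_{q_t}\Big)da\le\frac{k\delta e^J}{\beta^4}.\qedhere
\]
\end{proof}

For the first term of $K$ we use a short version of the hybrid argument of \citet{RCS25}.

\begin{lemma}\label{lem:linear}
For every $\mu$ and $\sigma>0$, if the analyst asks only $(\eps,L)$-concentrated queries, then under the Gaussian mechanism
\[
\Pr\big[\exists t:\ |q_t(S)-q_t(\mu)|>\eps\big]\le\big(ke^{-L+k\eps^2/\sigma^2}\big)^{1/2}.
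\]
\end{lemma}
\begin{proof}
Fix a deterministic analyst. Modify the mechanism so that it projects $q_t(S)$ onto $[q_t(\mu)-\eps,q_t(\mu)+\eps]$ before adding noise. Nothing changes until the event in question has occurred, so its probability is unchanged. Let $P'_S$ be the density of the modified answers, and let $Q'(a)=\prod_t\phi(a_t-q_t(\mu))$. Using $\int\phi(a-x)^2/\phi(a-y)\,da=e^{(x-y)^2/\sigma^2}$ and integrating out $a_k,\dots,a_1$ in turn, we get $\int (P_S')^2/Q'\le e^{k\eps^2/\sigma^2}$. Under $\mu\otimes Q'$ the event has probability at most $ke^{-L}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:bits}(a)]
By \eqref{eq:range}, $L\le n$ and $K(\tau)\le n^2$. In at most $n^2$ rounds, the noise exceeds $\alpha/2$ in absolute value with probability at most $2n^{-6}$. As $\eps\le\alpha/2$, it remains to bound the probability that $|q_t(S)-q_t(\mu)|>\eps$ for some $t$.

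For $k\le\sigma^2L/(2\eps^2)$, Lemma~\ref{lem:linear} bounds this probability by $ne^{-L/4}\le1/n$.

Suppose next that $\sigma^2L\ge40\tau$, and take $k=\lfloor\sigma^2L^2/(100\tau)\rfloor$. Then $k\ge4\tau/\sigma^2$ and $n\ge L\ge2/\sigma^2$. Also $J\le0.4L+0.02L^2/(\tau n)\le0.42L$. Apply Theorem~\ref{thm:transfer} with $\beta=1/n$, taking $E_q=\{S:|q(S)-q(\mu)|>\eps\}$ for concentrated $q$ and $E_q=\emptyset$ otherwise. The probability is at most $2/n+n^6e^{-0.58L}\le3/n$.

If $\sigma^2L\ge40\tau$, the larger of these two values of $k$ is $\Omega(K(\tau)/\log n)$. Otherwise $\alpha^2L^2/\tau=O(L\log n)$, and the first value is $\Omega(K(\tau)/\log^2n)$. Theorem~\ref{thm:bits}(a) follows by Example~\ref{ex:short}.
\end{proof}

\begin{remark}
Let $\eps=\alpha/2$ and $L=\Theta(\alpha^2n)$. For every $\tau\ge0$, Theorem~\ref{thm:transfer} (or Lemma~\ref{lem:linear}, when $k<4\tau/\sigma^2$) shows that $n=\tilde O(\sqrt k/\alpha^2+\sqrt{k\tau}/\alpha^3)$ suffices. So the usual i.i.d.\ guarantee for Gaussian noise is recovered once $\tau\le\alpha^2$. We do not claim optimality for $\tau<1$.
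\end{remark}

\begin{remark}[Total correlation]\label{rem:kl}
Suppose only that $\KL(\mu\|\pi)\le\tau n$, where $\pi$ is the product of the marginals of $\mu$. The negative part of $\ln(d\mu/d\pi)$ has $\mu$-mean at most $1$. By Markov's inequality, $\ln(d\mu/d\pi)\le10(\tau n+1)$ outside a set of $\mu$-measure $1/10$. Restricting the expectation that precedes \eqref{eq:up} to the complement of this set proves Theorem~\ref{thm:transfer} with rate $10(\tau+1/n)$ and additional failure probability $1/10$. Conversely, dependence rate $\tau$ implies total correlation at most $\tau n$, so the lower bound carries over too.
\end{remark}

\section{A Tight Negative Result for All Mechanisms}\label{sec:lower}

The hard dataset has two halves. The first is a \emph{payload}, which the analyst can overfit once it knows a certain $M$-bit message. The second stores this message in about $M/R$ groups of identical records, with $R$ bits per group. We show that any empirically accurate mechanism can be made to reveal the message.

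\subsection{Extracting a Message}

Put $n'=\lfloor n/2\rfloor$. A payload is a vector $P\in\{\pm1\}^{n'}$, stored as the records $(1,P_1),\dots,(n',P_{n'})$.

\begin{proposition}\label{prop:extract}
There is an absolute constant $M_0$ with the following property. Let $\alpha\le1/1600$ and $\alpha/\sqrt n\le\eps\le\alpha/2$, and let $M,R$ be integers with $M_0\le M\le n/40$ and $R\ge1$. There is a random setup $\omega$ that determines datasets $S_\omega(P,v)\in\X^n$, for payloads $P$ and messages $v\in\{\pm1\}^M$, and an analyst that asks
\[
O\Big(\Big(\frac{\alpha^2M}{\eps^2}+\frac{\alpha^2M^2}{R}\Big)\log^3n\Big)
\]
queries and then outputs $\hat v\in\{\pm1\}^M$. They satisfy the following.
\begin{enumerate}
\item[(i)] The first $n'$ records store $P$. Given $\omega$, each other record depends only on $v$ and takes at most $2^R$ values.
\item[(ii)] The setup determines a set of \emph{balanced} messages, and each fixed $v$ is balanced with probability at least $0.999$. For every query $q$ that the analyst might ask, $q(S_\omega(P,v))$ varies by at most $\eps$ over all $P$ and all balanced $v$.
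\item[(iii)] Fix $P$, $v$ and any mechanism, and give the mechanism $S_\omega(P,v)$. The probability that the execution is empirically accurate and $\hat v\ne v$ is at most $0.001$.
\end{enumerate}
\end{proposition}

\paragraph{Parameters.} Let $r=\min\{R,10M\}$. Let $B$ be the largest power of $4$ that is at most $\min\{(1600\alpha)^{-2},10M/r\}$. Put $w=\lceil10M/(Br)\rceil$ and $N=Bwr$. Then
\[
10M\le N\le20M,\qquad w=O(1+\alpha^2M/R).
\]
Let $H\in\{\pm1\}^{B\times B}$ be a Hadamard matrix, so $H^{\top}H=BI$. Set
\[
A=100\alpha\sqrt B\le\frac1{16},\quad \Lambda=10\ln n,\quad s=\frac{\min\{1,\eps\sqrt w/\alpha\}}{2000\Lambda},\quad T=\Big\lceil\frac{3000\Lambda w^2}{s^2}\Big\rceil,\quad\theta=\sqrt{2T\Lambda}.
\]
Note that $T=O(n^2\log^3n)$ and $e^{-\Lambda}=n^{-10}$. All union bounds below are over $O(NT)$ events of probability $O(e^{-\Lambda})$. Their total is as small as we like when $M_0$, and hence $n$, is large.

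\paragraph{The setup.} A \emph{group} is a pair $(b,i)\in[B]\times[w]$, and $b$ is its \emph{block}. The setup $\omega$ consists of the following independent objects, where $j\in[r]$, $t\in[T]$ and $u\in\{\pm1\}$.
\begin{itemize}
\item A uniformly random linear map $\mathbb F_2^M\to\mathbb F_2^N$. Writing bits as signs, it sends $v$ to a codeword $z=(z_{b,i,j})$.
\item Uniform keys $\mathsf K_{b,i,j,u}$. Each has $T$ segments of $O(\log n)$ bits, and each segment is a one-time pad for one multiple of $n^{-2}$ in $[-2,2]$.
\item Shifts $p_b^{j,t}$, uniform on $[-1,1]$.
\item Laplace variables $\xi^{j,t}_{b,i,u}$, with density $e^{-|x|/s}/(2s)$.
\end{itemize}

\paragraph{The dataset.} The \emph{tag} of group $(b,i)$ is the record
\[
\Big(b,\ i,\ \big(z_{b,i,j},\ \mathsf K_{b,i,j,z_{b,i,j}}\big)_{j\in[r]}\Big).
\]
It contains one key from each pair, which we call the \emph{selected} key. After the payload, $S_\omega(P,v)$ has $\lfloor n/(2Bw)\rfloor$ copies of each tag, and is then padded with a dummy record. The tags form a fraction $\varphi\in[1/4,1/2]$ of the dataset. The domain $\X$ consists of all records of these three formats, with arbitrary keys, so it does not depend on $\omega$. Property (i) is immediate.

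\paragraph{The analyst.} There is one phase for each $j\in[r]$. At the start of a phase all groups are \emph{active}, and each has two scores, one for each $u$, equal to zero. The phase has $T$ rounds. Round $t$ is as follows, with the superscripts $j,t$ omitted.
\begin{enumerate}
\item Let $f_b$ be the fraction of active groups in block $b$. Put
\[
y_{b,i,u}=p_b\cdot\one[(b,i)\text{ is active}]+\xi_{b,i,u},
\]
and let $\tilde y_{b,i,u}$ be the nearest multiple of $n^{-2}$ in $[-2,2]$. Encrypt $\tilde y_{b,i,u}$ with segment $t$ of $\mathsf K_{b,i,j,u}$.
\item For each $h\in[B]$, ask the following query $q_h$, which is specified by the table of ciphertexts. On a record in tag format with group $(b,i)$ and $j$th entry $(u,\mathsf K)$, decrypt ciphertext $(b,i,u)$ with segment $t$ of $\mathsf K$ to a number $y\in[-2,2]$, and return $\frac12+\frac A\varphi H_{h,b}\,y$. Invalid plaintexts are read as $0$. On all other records return $\frac12$. All values lie in $[0,1]$.
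\item From the answers $a_1,\dots,a_B$ compute
\[
\hat Y_b=\frac1A\sum_hH_{h,b}\big(a_h-\tfrac12\big),\qquad \Delta_b=\hat Y_b-f_bp_b .
\]
\item For each active $(b,i)$ and each $u$, add $\clip(\Delta_b)\sign(\xi_{b,i,u})$ to score $u$ of the group, where $\clip$ is the projection onto $[-\frac1{10},\frac1{10}]$. If some score $u$ now exceeds $\theta$, declare $z_{b,i,j}=u$ and make the group inactive.
\end{enumerate}
At the end, the analyst outputs the unique message consistent with the declarations, or an arbitrary message if there is no unique one. The number of queries is $rTB=O(N\Lambda^3\max\{w,\alpha^2/\eps^2\})$, as claimed.

An inactive group loses its shift but keeps its noise. As a result, the part of a query that depends on the message is fixed in advance, however the interaction unfolds. This is what keeps the queries concentrated. In every round,
\begin{equation}\label{eq:value}
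q_h(S_\omega(P,v))=\frac12+\frac AB\sum_bH_{h,b}Y_b,\qquad\text{where}\quad Y_b=\frac1w\sum_i\tilde y_{b,i,z_{b,i,j}}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:extract}(ii)]
Call $v$ balanced if all the Laplace variables have absolute value at most $1/100$, and its codeword satisfies
\[
\Big|\sum_{b,i}H_{h,b}\,\xi^{j,t}_{b,i,z_{b,i,j}}\Big|\le2s\Lambda\sqrt{Bw}\qquad\text{for all }j,t,h.
\]
Each variable violates the first condition with probability $e^{-1/(100s)}\le e^{-\Lambda}$. For the second condition, note that $\E e^{\lambda\xi}=(1-\lambda^2s^2)^{-1}\le e^{2\lambda^2s^2}$ when $|\lambda| s\le1/2$. Taking $\lambda=1/(2s\sqrt{Bw})$ shows that each inequality fails with probability at most $2e^{1/2-\Lambda}$. A union bound gives the first claim.

For balanced $v$, the value \eqref{eq:value} differs from $\frac12+\frac AB\sum_bH_{h,b}f_bp_b$ by at most
\[
\frac{2As\Lambda}{\sqrt{Bw}}+\frac A{n^2}\le\frac{\eps}{10}+\frac{100\eps}{n}\le\frac\eps2 .
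\]
The numbers $f_b$ and $p_b$ are those used to construct the query. They do not depend on the dataset on which it is evaluated, and the second claim follows.
\end{proof}

For (iii), fix $P$, $v$ and the mechanism. The \emph{past} of a round consists of the code, the selected keys, the mechanism's coins, and all random variables used in earlier rounds. For round $t$ of phase $j$, define
\[
U_t=\frac1B\sum_b\clip(\Delta_b)\sum_{i:\,(b,i)\text{ active}}\sign(\xi_{b,i,z_{b,i,j}}),\qquad
V_t=\frac1B\sum_bf_b\,\one\big[|\Delta_b|<\tfrac1{10}\big].
\]
Thus $BU_t$ is the total increase in the scores of the correct bits.

\begin{lemma}\label{lem:drift}
Given the past, the increment of each score with $u\ne z_{b,i,j}$ has mean zero, and $U_t-s(V_t-\frac1{10})$ has nonnegative mean.
\end{lemma}
\begin{proof}
The ciphertexts of this round under unselected keys are uniform, and are independent of the past and of the round's shifts and Laplace variables. Condition on them and on the past. The answers, and hence $\hat Y$, are then functions of the selected values $y_{b,i,z_{b,i,j}}$. An unselected variable $\xi_{b,i,u}$ is symmetric and independent of these values and of $p_b$. This proves the first claim.

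For the second claim, fix a block $b$ with $f_b>0$. Condition also on the selected values of all groups other than the active groups of this block. Let $y$ be the vector of the remaining selected values, so that $\hat Y_b=G(y)$ for some function $G$. Given $p_b=p$, the density of $y$ is
\[
D_p(y)=\prod_i\frac{e^{-|y_i-p|/s}}{2s},\qquad\text{and}\qquad\partial_pD_p(y)=\frac{D_p(y)}s\sum_i\sign(y_i-p)\quad\text{a.e.}
\]
For each $y$, the function $p\mapsto\clip(G(y)-f_bp)D_p(y)$ is Lipschitz. Integrate its derivative against $\frac12\,dp$ over $[-1,1]$, and then over $y$. This gives
\[
\frac1s\E\Big[\clip(\Delta_b)\sum_i\sign(y_i-p_b)\Big]-f_b\Pr\big[|\Delta_b|<\tfrac1{10}\big]
=\frac12\int\Big[\clip(G(y)-f_bp)D_p(y)\Big]_{p=-1}^{p=1}dy\ \ge-\frac1{10}.
\]
Here $y_i-p_b=\xi_{b,i,z_{b,i,j}}$. When $f_b=0$ the left side is $0$, so the inequality still holds. Multiply by $s$ and average over $b$.
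\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}(iii)]
With probability at least $0.999$, all of the following hold.
\begin{enumerate}
\item All Laplace variables have absolute value at most $1/100$.
\item Codewords of distinct messages differ in more than $N/4$ positions. By Hoeffding's inequality, this fails with probability at most $2^Me^{-N/8}\le0.6^M$.
\item No score of an incorrect bit ever exceeds $\theta$. By Lemma~\ref{lem:drift} and Fact~\ref{fact:az}, this fails with probability at most $e^{-\Lambda}$ per score.
\item In every phase, $\sum_t\big(U_t-s(V_t-\frac1{10})\big)\ge-w\theta$. The summands lie in $[-w,w]$, so by the same two statements this fails with probability at most $e^{-\Lambda}$ per phase.
\end{enumerate}
Assume these events, and assume that the execution is empirically accurate. By \eqref{eq:value} and $H^\top H=BI$, in every round
\[
\frac1B\sum_b(\hat Y_b-Y_b)^2=\frac1{A^2}\sum_h\big(a_h-q_h(S)\big)^2\le\frac{B\alpha^2}{A^2}=10^{-4}.
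\]
So all but at most a $1/16$ fraction of the blocks have $|\hat Y_b-Y_b|\le0.04$. By event~1, $|Y_b-f_bp_b|\le0.02$. Hence these blocks have $|\Delta_b|<1/10$.

Suppose that more than a quarter of the groups are still active at the end of some phase. Then throughout that phase $V_t-\frac1{10}\ge\frac14-\frac1{16}-\frac1{10}>\frac1{12}$, and event~4 gives
\[
\sum_tU_t\ge\frac{sT}{12}-w\theta .
\]
On the other hand, no score ever exceeds $\theta+2\le2\theta$, so $\sum_tU_t\le2w\theta$. Together these give $sT\le36w\sqrt{2T\Lambda}$, that is, $T\le2592\Lambda w^2/s^2$. This contradicts the choice of $T$.

Therefore at least $3N/4$ bits of $z$ are declared. By event~3 all declarations are correct, and by event~2 they determine $v$.
\end{proof}

We need two ways of making the records short.

\begin{lemma}\label{lem:short}
\begin{enumerate}
\item[(a)] If $\eps=\alpha/2$ and $R=\lceil\alpha^2M\rceil$, the records in Proposition~\ref{prop:extract} have $O((1+\alpha^2M)\log^4n)$ bits.
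\item[(b)] Suppose that one-way functions exist, fix $\kappa>0$, and let $\lambda=\lceil n^{\kappa/2}\rceil$. Then Proposition~\ref{prop:extract} holds with records of $R(\lambda+1)+O(\log n)$ bits and queries of polynomial size, except that (iii) holds with the bound $0.002$, for each efficient mechanism and all large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A record has $O(rT\log n)$ bits. In case (a) we have $w=O(1)$ and $T=O(\log^3n)$.

For (b), let each key be a $\lambda$-bit seed, which the queries expand into $T$ pads using Fact~\ref{fact:prg}. Properties (i) and (ii) do not depend on the distribution of the pads. The proof of (iii) uses uniformity only for the unselected pads. Their seeds do not appear in the dataset, and enter the experiment only through the generator's output.

It remains to check that, given the pads, the experiment and the event in (iii) can be simulated by a polynomial-size circuit with $P$ and $v$ hard-wired. The variables $\xi$ and $p+\xi$ have densities at most $\mathrm{poly}(n)$. Their signs and roundings are thus determined by $n$-bit approximations, except with negligible probability. The scores may be computed approximately, since the proof only needs that a declaration is never made at a score of at most $\theta$, and is always made at a score above $\theta+1$. Decoding is Gaussian elimination. A hybrid argument over the $N$ unselected seeds now shows that replacing their pads by uniform strings changes the probability in (iii) negligibly.
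\end{proof}

\subsection{From Extraction to Overfitting}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Proposition~\ref{prop:extract} with $M=\lceil2L\rceil$ and $R=\lfloor\tau\rfloor$. Its hypotheses follow from \eqref{eq:range}. Fix a map $g:\{\pm1\}^M\to\{\pm1\}^{n'}$ such that
\[
|\langle g(v),g(v')\rangle|\le\frac{\eps n'}{10\alpha}\qquad\text{for all }v\ne v'.
\]
Such a map exists, since a random map fails with probability at most $4^Me^{-\eps^2n'/(200\alpha^2)}<1$, by \eqref{eq:range}.

Call $\omega$ \emph{good} if at least half of the messages are balanced. By (ii) and Markov's inequality, $\omega$ is good with probability at least $0.998$. Let $\mu_\omega$ be the law of $S_\omega(g(v),v)$, where $v$ is uniform over the balanced messages if $\omega$ is good, and over all messages otherwise. By (i) and Example~\ref{ex:short}, $\mu_\omega$ has dependence rate $\tau$.

The analyst runs the extraction procedure, obtains $\hat v$, and asks one more query. On a payload record $(i,u)$ it is
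\[
q^*(i,u)=\frac12+3\alpha\,\frac n{n'}\,g(\hat v)_i\,u,
\]
and elsewhere it is $\frac12$. The total number of queries is $O(K(\tau)\log^3n)$.

\emph{All queries are concentrated when $\omega$ is good.} By (ii), an extraction query is within $\eps$ of its mean on the whole support of $\mu_\omega$. The empirical value of $q^*$ is $\frac12+3\alpha$ on the dataset of the message $\hat v$, and is within $0.3\eps$ of $\frac12$ on the dataset of every other message. Any one message has probability at most $2^{1-M}\le e^{-L}$. Hence
\[
|q^*(\mu_\omega)-\tfrac12|\le0.3\eps+3\alpha e^{-L}\le0.4\eps ,
\]
and $q^*$ is $(\eps,L)$-concentrated, whatever $\hat v$ is.

\emph{The mechanism fails.} Suppose that it is $\alpha$-accurate. Draw $\omega$, and play the game with $\mu_\omega$. The law of $(\omega,v)$ is within total variation distance $0.001$ of the law in which $v$ is uniform and independent of $\omega$. So by (iii) and Lemma~\ref{lem:emp}, with probability at least $\frac23-0.003$ the execution is empirically accurate and $\hat v=v$. With probability at least $\frac23-0.002$, the setup is good and all answers are within $\alpha$ of their means. Both events therefore occur together with positive probability, and then $|q^*(S)-q^*(\mu_\omega)|\le2\alpha$. But in that case $q^*(S)-q^*(\mu_\omega)\ge3\alpha-0.4\eps>2\alpha$, a contradiction.
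\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}(b,c)]
Repeat the preceding proof with a different $R$. For (b), use Lemma~\ref{lem:short}(b) with $R=\lfloor d/(4\lambda)\rfloor$. For large $n$ the records fit in $d$ bits, and the number of queries is $O(\lambda K(d)\log^3n)\le n^\kappa K(d)$. For the negative half of (c), use Lemma~\ref{lem:short}(a). The records fit in $d$ bits, and the number of queries is $O(L\log^3n)$. The positive half is proved in Appendix~\ref{app:mw}.
\end{proof}

\section{Application to Arbitrary Processes}\label{sec:process}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
\emph{Positive results.} Let $E_q=\{S:|q(S)-\bar q_\mu(S)|>\alpha/2\}$ and $L'=\alpha^2n/4$. By Fact~\ref{fact:az}, for every $\mu$ and every $q$,
\[
\mu(E_q)\le2e^{-\alpha^2n/2}\le e^{-L'} .
\]
Theorem~\ref{thm:transfer} and Appendix~\ref{app:mw} apply to arbitrary sets $E_q$, so we can use them with $L'$ in place of $L$. Only Lemma~\ref{lem:linear} needs a substitute.

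Let $Q_0$ be the density of $k$ independent $\mathcal N(\frac12,1)$ variables. We have $(a-\frac12)^2\le2(a-x)^2+\frac12$ for $x\in[0,1]$, and $\sigma^2\le\frac12$. It follows that $P_S\le(e^{1/4}/\sigma)^kQ_0\le n^kQ_0$ for every $S$. Thus $\Pr[\exists t:S\in E_{q_t}]\le kn^ke^{-L'}$, which is at most $1/n$ for $k\le L'/(2\ln n)$. Up to a constant, this is the range of $k$ for which Lemma~\ref{lem:linear} was used.

\emph{Negative results.} Take $M=\lceil300\alpha^2n\rceil$ and $\eps=\alpha/2$, and choose $R$ as in the corresponding proof in Section~\ref{sec:lower}. Let the payload $P$ consist of independent uniform signs. Choose $M$ disjoint sets of payload positions, each of size $m=\lfloor n/(2M)\rfloor\ge n/(4M)$. Let $Z_l$ be the sum of $P$ over the $l$th set, and let $v_l=\sign(Z_l)$, with $\sign(0)=1$. Let $\mu_\omega$ be the law of $S_\omega(P,v)$. It has dependence rate $R$, and $(P,v)$ is independent of $\omega$.

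After extracting $\hat v$, the analyst asks the query $q^*$ that equals $(1+\hat v_lu)/2$ on a payload record $(i,u)$ with $i$ in the $l$th set, and equals $\frac12$ elsewhere. The payload comes first and its signs are independent and uniform. So $\bar q^*_{\mu_\omega}(S)=\frac12$ for every $\hat v$. If $\hat v=v$, however,
\[
q^*(S)=\frac12+\frac1{2n}\sum_l|Z_l| .
\]
We have $\E Z_l^2=m$ and $\E Z_l^4\le3m^2$, so H\"older's inequality gives $\E|Z_l|\ge\sqrt{m/3}$. By Chebyshev's inequality, $\sum_l|Z_l|\ge M\sqrt m/2$ with probability $1-O(1/M)\ge0.99$. When this holds and $\hat v=v$,
\[
q^*(S)-\frac12\ge\frac18\sqrt{M/n}>2\alpha .
\]
For an $\alpha$-accurate mechanism, Lemma~\ref{lem:emp} and property (iii) show that, with probability at least $1-\frac13-\frac13-0.002-0.01>0$, this inequality holds while the last answer is within $\alpha$ of both $q^*(S)$ and $\frac12$. This is a contradiction. The query counts and record lengths are as in Section~\ref{sec:lower}, since $M=O(L)$.
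\end{proof}

\appendix
\section{Missing proofs}\label{app:mw}

\begin{proof}[Proof of the positive half of Theorem~\ref{thm:bits}(c)]
We combine multiplicative weights \citep{HR10} with transcript compression \citep{DFH15b,KSS22}. The mechanism keeps a distribution $\nu$ on $\{0,1\}^d$, initially uniform. Given $q$, and as long as $|q(S)-\E_\nu q|>\alpha/2$, it multiplies $\nu$ by $e^{2\alpha uq}$ and renormalizes, where $u=\sign(q(S)-\E_\nu q)$. It then answers $\E_\nu q$.

The divergence from the empirical distribution of $S$ to $\nu$ is initially at most $d$. By Hoeffding's lemma, each update lowers it by at least $\alpha^2-\alpha^2/2$. So there are at most $2d/\alpha^2$ updates. For a deterministic analyst, the rounds and signs of the updates determine the transcript, so there are at most $(2k+1)^{2d/\alpha^2}$ transcripts.

Let $E_q$ be the set of datasets on which $q(S)$ is more than $\alpha/2$ from its target, so that $\mu(E_q)\le e^{-L}$ for every permitted query. By a union bound, the failure probability is at most $k(2k+1)^{2d/\alpha^2}e^{-L}$. This is at most $1/3$ whenever $1\le k\le\frac13e^{\alpha^2L/(3d)}$.
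\end{proof}

\end{document}
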